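# GENERALIZATION ERROR OF PENALIZED ESTIMATORS: FROM FIXED TO RANDOM INPUTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A covariance penalty assesses a fitted rule at its own inputs, whereas generalization concerns new inputs. This article determines how much the fit at the training inputs says about the error at new ones, for penalized empirical risk minimizers. No condition is placed on the input distribution, the dimension or the size of the model. For a continuous output and a convex criterion, the random-input error is recovered from a single fit, as a weighted count of the training responses that the fit overshoots. For class labels no such formula exists. The generalization error of a margin classifier lies between two reweighted covariance penalty estimates, and its position in that interval can be independent of the whole sample. In both cases, the random-input excess error is at most a sharp constant times the fixed-input one, plus a term of order $n^{-1}\log n$.

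*Key words and phrases:* Covariance penalty, degrees of freedom, margins, partial identification, random design, support vector.

## 1. Introduction

A fitted rule can be judged at the inputs on which it was trained or at new ones. The first error is the tractable one: covariance penalties estimate it (Ye (1998), Efron (2004)), and much of the theory of penalized estimation bounds it. The second is the generalization error. Breiman and Spector (1992) showed that the two can be far apart even in linear regression.

Wang and Shen (2006) took up the difference for margin classifiers. They added to the covariance penalty a correction $D_{1n}$, the gap between the model errors at new and at training inputs. Given consistent initial estimates of the class probabilities, they proposed to estimate $D_{1n}$ by perturbing the data. Their optimality theorem is stated in the limit of vanishing perturbation, where the perturbed sample coincides with the original and the estimated correction tends to zero. This leaves two questions open: how large can the correction be, and can it be estimated at all?

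Later answers restrict either the inputs or the model. Rosset and Tibshirani (2020) and Patil, Du and Tibshirani (2024) evaluate the gap for particular estimators, mainly under Gaussian or random matrix designs. For convex penalties, Bellec (2023) gives single-fit estimates and Rahnama Rad, Zhou and Maleki (2020) justify cross-validation (CV), both for Gaussian inputs. General comparisons of the two errors use a lower isometry over the whole model, whose remainder depends on entropy or small-ball conditions and can be of order one; see Mendelson (2015), Rakhlin, Sridharan and Tsybakov (2017), and Kur, Putterman and Rakhlin (2023). Impossibility results are known for noiseless labels (Gastpar, Nachum, Shafer and Weinberger (2024)) and for black-box algorithms (Luo and Barber (2024)).

We answer both questions for arbitrary inputs and models, using only the noise in the output. With a continuous output and a convex criterion, the correction can be estimated from the signs of the training residuals. With class labels, it can be confined to an explicit interval, and no method can do better in general, even one that knows the class probabilities. In both cases it is at most a constant multiple of the fixed-input model error, up to a remainder of order $n^{-1}\log n$. All statements concern the realized error of the rule trained on the full sample.

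The proofs have several antecedents. The effect of adding one observation is the subject of the leave-one-out lemma of Craven and Wahba (1979). Garg, Balakrishnan, Kolter and Lipton (2021) bound the generalization error by the fit to mislabeled points, for 0–1 loss and, under a stability assumption, for least squares. Our upper bound for labels uses their idea, with the natural label noise in place of added noise. Campi and Garatti (2023) obtain two-sided, distribution-free bounds on the probability that a new point changes a compression set, such as the set of support vectors. Our counting argument adapts the set-pair inequalities of Bollobás (1965) and Tuza (1987).

Section 2 constructs the estimators. Section 3 establishes their accuracy and optimality, and compares the two errors. Section 4 treats tuning and gives examples, and Section 5 is a discussion. Proofs are in the Appendix.

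## 2. Estimating the Random-Input Error

Let $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$, be independent with common distribution $P$, where $X_i$ takes values in any measurable space. The fitted function is $\hat f=f_{\hat\theta}$, where $\hat\theta$ minimizes

$$\sum_{i=1}^n L(Y_i,f_\theta(X_i))+J(\theta),\qquad\theta\in\Theta. \tag{1}$$

The loss $L$ and the penalty $J$ are real valued. The penalty absorbs the tuning parameter and may depend on $n$, but not on the data. We assume that a minimizer exists almost surely and that all quantities below are measurable. Ties among minimizers may be broken in any way.

### 2.1. Motivation: One added observation

Suppose (1) is convex and a point $(x,y)$ is added to the sample. The fitted value at $x$ moves toward $y$, but never past it. Thus, unless $y$ is fitted exactly, training on a point leaves the sign of its residual unchanged. This suggests that the training sample can serve as a test sample for any statistic that involves $\hat f$ only through these signs.

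For a margin classifier there is only a one-way statement: adding a point cannot turn a correct decision at that point into a wrong one. This suggests bounds in place of a formula.

These remarks control averages over training samples. They do not control the realized error, since a solution of (1) can change completely when one observation changes. Section 3 supplies that step.

### 2.2. Continuous outputs

Let $q(y|x)$ be the conditional density of $Y$, and let $m(x)$ be a target such as the conditional mean. The model error is

$$R(f)=\int\rho(x,f(x))\,dP(x),$$

where $\rho(x,\cdot)$ is absolutely continuous, vanishes at $m(x)$, and does not decrease as its argument moves away from $m(x)$. The main example is the truncated squared error

$$\rho(x,t)=\min\{(t-m(x))^2,b^2\}. \tag{2}$$

The fixed-input version is $R_n(f)=n^{-1}\sum_i\rho(X_i,f(X_i))$. The difference $R(\hat f)-R_n(\hat f)$ is the realized counterpart of $D_{1n}$.

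Say that $f$ *overshoots* $(x,y)$ if $y$ lies strictly between $m(x)$ and $f(x)$. Put $w(x,y)=|\partial_y\rho(x,y)|/q(y|x)$, with $0/0=0$. When $w$ is finite, integration over $y$ gives, for every fixed $f$,

$$R(f)=E\{w(Z)I(f\text{ overshoots }Z)\}. \tag{3}$$

We evaluate (3) on the training sample, with no penalty for overfitting:

$$\hat R=\frac1n\sum_{i=1}^n w(Z_i)I(\hat f\text{ overshoots }Z_i),\qquad \hat R^+=\hat R+\frac1n\sum_{i=1}^n w(Z_i)I(\hat f(X_i)=Y_i). \tag{4}$$

The two versions agree when no response is fitted exactly.

### 2.3. Binary and multicategory labels

Let $Y\in\{0,\ldots,k-1\}$ and $p_j(x)=P(Y=j|X=x)$. Write $p_+=\max_jp_j$ and $p_-=\min_jp_j$. Let $\phi_\theta$ be the classifier defined by $f_\theta$, and $\hat\phi=\phi_{\hat\theta}$. Its generalization error is $GE=P(\hat\phi(X)\ne Y\mid Z_1,\ldots,Z_n)$, and its training error is $EGE$. Define

$$d_i=\frac{I(\hat\phi(X_i)=Y_i)}{p_{Y_i}(X_i)}-1 .$$

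For $k=2$, this equals $(Y_i-p_1(X_i))(\hat\phi(X_i)-p_1(X_i))/\mathrm{Var}(Y_i|X_i)$. It is therefore the realized degree of freedom spent on observation $i$, and the usual covariance penalty is the conditional mean of $n^{-1}\sum_i2p_-(X_i)p_+(X_i)d_i$ given the inputs.

The weight $2p_-p_+$ lies between $p_-$ and $p_+$. For random inputs and any $k$, we use these two extremes:

$$\widehat{GE}_\pm=EGE+\frac1n\sum_{i=1}^np_\pm(X_i)\,d_i. \tag{5}$$

### 2.4. Sensitivity to initial estimates

Like the covariance penalty, (4) and (5) involve the conditional law of $Y$, but only at the training inputs.

If the $p_j$ are replaced by estimates $\hat p_j$, with both at least $\eta$, then (5) changes by at most $2\eta^{-2}n^{-1}\sum_i\max_j|\hat p_j(X_i)-p_j(X_i)|$. Likewise, (4) depends on the conditional law through the signed weights $w(Z_i)\,\mathrm{Sign}(Y_i-m(X_i))$, and changes by at most their mean absolute error. Both bounds are deterministic, so the initial estimates may come from the same data.

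## 3. Theory

The first two assumptions are used for real outputs, and the last two for labels.

(A.1): (Convexity) $\Theta$ and $J$ are convex, $f_\theta(x)$ is affine in $\theta$, and $L(y,\cdot)$ is convex with a unique minimum at $y$.

(A.2): (Continuous noise) $w(x,y)\le W<\infty$.

(A.3): (Margin loss) $L(y,f_{\theta'}(x))<L(y,f_\theta(x))$ whenever $\phi_{\theta'}(x)=y\ne\phi_\theta(x)$.

(A.4): (Label noise) $p_-(x)\ge\eta>0$.

Assumption (A.1) covers squared, Huber and quantile losses with any convex penalty or constraint. For (2) with $Y\sim N(m(X),\sigma^2)$, (A.2) holds with $W=2\sqrt{2\pi}\,\sigma b\exp(b^2/2\sigma^2)$.

Assumption (A.3) requires no convexity. For $k=2$ it covers the hinge, logistic, exponential and 0–1 losses with any model and penalty, and so the support vector machine (SVM) with any kernel. For $k>2$ it covers 0–1 loss and the SVM of Crammer and Singer (2001). For the latter, a tie between classes is counted as an error and is assumed to have probability zero at a new input.

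Throughout, $\delta\in(0,1)$ and $\lambda\in(0,1/3]$ are fixed, and $\Lambda=\log\{2(n+1)/\delta\}$.

**Theorem 1.** *Under* (A.1) *and* (A.2), *with probability at least* $1-2\delta$,

$$(1-\lambda)\hat R-\frac{W\Lambda}{\lambda n}\ \le\ R(\hat f)\ \le\ (1+\lambda)\hat R^++\frac{W\Lambda}{\lambda n}. \tag{6}$$

Suppose no response is fitted exactly. Then (6) gives $|\hat R-R(\hat f)|\le2W\sqrt{\Lambda/n}$ when $n\ge9\Lambda$. It also gives $\hat R/R(\hat f)\to1$ in probability whenever $nR(\hat f)/(W\log n)\to\infty$ in probability. Model errors far below $n^{-1/2}$ are thus recovered with vanishing relative error.

For squared loss, the invariance of residual signs also yields a result that needs no initial estimate. Let $c(y,t)\in[0,1]$ be an evaluation loss such that $|c(y,t)-c(y,t')|\le W|\int_t^{t'}q(s|x)ds|$ for all $x,y,t,t'$. An example is a bounded Lipschitz loss, with predictions clipped to an interval on which $q$ is bounded below. Let $PE=\int c(y,\hat f(x))dP$, and let $CV$ be its leave-one-out estimate.

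**Theorem 2.** *Assume* (A.1) *with* $L(y,t)=(y-t)^2/2$. *Use the same penalty for samples of sizes* $n-1$, $n$ *and* $n+1$, *and a minimizer that does not depend on the order of the data. Let* $r_i$ *and* $\tilde r_i$ *be the ordinary and leave-one-out residuals in a sample of size* $n+1$. *Then, for every* $t>0$,

$$E(CV-PE)^2\le\frac1n+6W\Big\{\frac1t+P(nr_2^2\le t\,r_1\tilde r_1)\Big\}. \tag{7}$$

In particular, for fixed $W$, CV is consistent whenever $\tilde r_1$ is bounded in probability and $\sqrt n|r_1|\to\infty$ in probability. This holds for every input distribution and every convex penalty.

For labels, the estimates (5) enclose the generalization error.

**Theorem 3.** *Under* (A.3) *and* (A.4), *if* $n\ge9\Lambda$, *then with probability at least* $1-2\delta$,

$$\widehat{GE}_--2\sqrt{\frac\Lambda n}\ \le\ GE\ \le\ \widehat{GE}_++\frac2\eta\sqrt{\frac\Lambda n}. \tag{8}$$

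Since (8) uses a single fit, one might hope to shorten it by refitting. The next theorem rules this out, even for a convex criterion.

**Theorem 4.** *Let* $k=2$, $\eta\in(0,1/2)$, $p_1\equiv1-\eta$ *and* $\Delta\in(0,1]$. *There is a convex problem of the form* (1), *with hinge loss, that has the following property. For every* $n$ *and every distribution* $\nu$ *on* $[0,1)$ *with* $\int(1-v)^{-n}d\nu<\infty$, *there is a prior on input distributions under which*

$$GE=\eta+(1-2\eta)\Delta V, \tag{9}$$

*where* $V\sim\nu$ *is independent of the training sample. Meanwhile,* $\widehat{GE}_-$ *and* $\widehat{GE}_+$ *are averages of independent bounded variables with means* $\eta$ *and* $\eta+(1-2\eta)\Delta$, *respectively.*

*Consequently, for every estimator* $T$ *and every* $\epsilon\in(0,1)$, *there is an input distribution such that* $|T-GE|\ge(1-\epsilon)(1-2\eta)\Delta/2$ *with probability at least* $1/2$.

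The estimator $T$ may know the class probabilities and the penalty, and may refit without limit. In this problem the midpoint of (5) is asymptotically minimax, and neither CV nor any form of data perturbation is consistent.

It remains to bound the size of the correction. For labels, define the random-input and fixed-input excess errors

$$e=\int\{p_+(x)-p_{\hat\phi(x)}(x)\}dP(x),\qquad e_n=\frac1n\sum_{i=1}^n\{p_+(X_i)-p_{\hat\phi(X_i)}(X_i)\}.$$

For $k=2$, $D_{1n}$ is the conditional mean of $e-e_n$ given the inputs, up to a term that does not involve the classifier.

**Theorem 5.** (a) *Under* (A.3) *and* (A.4), *with probability at least* $1-\delta$,

$$e\le\frac1\eta\Big\{(1+\lambda)e_n+\frac{\Lambda}{\lambda n}\Big\}. \tag{10}$$

(b) *Assume* (A.1), *and let* $\rho$ *be given by* (2). *Suppose that, given* $X$, *each of the events* $Y\ge m(X)+b$ *and* $Y\le m(X)-b$ *has probability at least* $\eta$. *Then, with probability at least* $1-\delta$,

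$$R(\hat f)\le\frac1\eta\Big\{(1+\lambda)R_n(\hat f)+\frac{b^2\Lambda}{\lambda n}\Big\}. \tag{11}$$

*If* $|f_\theta-m|\le b$ *for all* $\theta$, *only the condition on* $L$ *in* (A.1) *is needed.*

Thus any fixed-input bound on the excess error transfers to random inputs, with no isometry remainder. Some noise is necessary: with deterministic labels, every interpolating classifier has $e_n=0$, whatever $e$ may be.

## 4. Examples

### 4.1. Choice of tuning parameters

Suppose (1) is solved for $M$ values of a tuning parameter $C$. With $\Lambda$ increased by $\log M$, Theorems 1, 3 and 5 hold for all values at once, and hence for any data-driven $\hat C$.

For continuous outputs with no exact fits, let $\hat C$ minimize $\hat R$. Applying both sides of (6) gives, with probability at least $1-2\delta$,

$$R(\hat f_{\hat C})\le\frac{1+\lambda}{1-\lambda}\min_CR(\hat f_C)+\frac{3W\Lambda}{\lambda n}.$$

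This is a finite-sample form of the ratio optimality that Wang and Shen (2006) sought.

For labels, no selection rule has that property uniformly over input distributions. Compare the classifier of Theorem 4 with a fixed classifier of error $\eta+(1-2\eta)\Delta/2$, and let $\nu$ be uniform on $\{0,3/4\}$. Whichever is selected is worse than the other by at least $(1-2\eta)\Delta/4$, with probability $1/2$. What survives is (10): tuning that achieves a small fixed-input excess error also achieves a small random-input one.

### 4.2. Two SVMs with the same fit

Ordinary SVMs reach both ends of (8). Let $X$ be uniform on $N$ points, where $n^2/N\to0$. Let $p_1\equiv1-\eta>1/2$ and $S_i=2Y_i-1$. Minimize $C\sum_i(1-S_if(X_i))_++\|f\|_K^2/2$, with $C\ge2$ and the positive definite kernel

$$K(x,x')=I(x=x')+\gamma,\qquad\gamma=\pm1/(2N).$$

With probability tending to one, the inputs are distinct and $\sum_iS_i>0$. Put $a=\gamma\sum_iS_i/(1+n\gamma)$. The function $\sum_i(S_i-a)K(\cdot,X_i)$ equals $S_i$ at $X_i$ and $a$ elsewhere. Its multipliers $1-aS_i$ lie in $(0,C)$, so it is the solution.

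The two kernels give the same fitted values, and in both cases $e_n\to\eta(1-2\eta)$ and the interval (8) tends to $[\eta,1-\eta]$. For $\gamma<0$, $GE\to1-\eta$ and $e/e_n\to1/\eta$, so the constant in (10) is sharp. For $\gamma>0$, $GE\to\eta$ and $e\to0$, so (10) has no converse.

### 4.3. Least squares

With $N(0,\sigma^2)$ noise and $b=\sigma$, (11) gives

$$R(\hat f)\le8.5R_n(\hat f)+19\sigma^2\Lambda/n.$$

This holds for the lasso, kernel ridge regression and shape-constrained regression, with no moment or eigenvalue condition on the inputs. Truncation cannot be dropped. For ordinary least squares with $d$ Gaussian inputs, the ratio of the expected untruncated errors is $n/(n-d-1)$.

For continuous symmetric noise $\xi=Y-m(X)$, the factor $1/\eta$ in (11) tends to 2 as $b\to0$. This limit is sharp. Let $X$ have no atoms, and take $f=m+b-g$, where $g$ is finitely supported with values in $[0,b]$. Use the loss $(y-t)^2/2$ and the penalty $\epsilon\sum_xg(x)$. Then $R(\hat f)=b^2$, while $\hat f(X_i)-m(X_i)$ is $\xi_i+\epsilon$ clipped to $[0,b]$. Hence $ER_n(\hat f)\le b^2P(\xi>-\epsilon)$, and this bound tends to $b^2/2$ as $\epsilon\to0$.

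## 5. Summary and Discussion

Whether the correction for random inputs can be estimated depends on the kind of output. A continuous response can fall on either side of any prediction, and the residual signs of a convex fit then reveal its error at new inputs. Labels reveal only an interval, in which each degree of freedom costs between $p_-$ and $p_+$ errors. In both cases, noise in the output makes the fixed-input error control the random-input error.

The results concern exact minimizers of (1). They do not cover early stopping, combinations of separately trained classifiers, or multicategory losses that violate (A.3), such as the multinomial logistic loss. The penalty in Theorem 4 is specially constructed. Whether the interval (8) can be closed for SVMs with a Hilbert norm penalty, uniformly over kernels and distributions, remains open.

## Appendix

Write $\ell(\theta,z)=L(y,f_\theta(x))$. Call a function $u(\theta,z)$ *concordant* if one of the following holds.

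(i) $u(\theta',z)>u(\theta,z)$ always implies $\ell(\theta',z)<\ell(\theta,z)$.

(ii) $\Theta$, $J$ and every $\ell(\cdot,z)$ are convex, and $u(\theta',z)>u(\theta,z)$ always implies $\ell(\theta+s(\theta'-\theta),z)<\ell(\theta,z)$ for all small $s>0$.

Write $Pu=\int u(\hat\theta,z)dP(z)$ and $P_nu=n^{-1}\sum_iu(\hat\theta,Z_i)$.

**Lemma 1.** *If* $u$ *is concordant and* $|u|\le1$, *then with probability at least* $1-\delta$,

$$Pu\le P_nu+\lambda P_nu^2+\frac{\Lambda}{\lambda n}.$$

**Proof of Lemma 1.** Let $v=(1-\lambda u)/(1+\lambda)$, which lies in $[1/2,1]$. Fix an integer $j\ge0$. Draw $Z_1,\ldots,Z_{n+j}$ from $P$ and marks $U_1,\ldots,U_{n+j}$ uniformly from $[0,1]$, all independently. For a set $A$ of $n$ indices, let $\theta_A$ be the estimator trained on $(Z_i)_{i\in A}$, listed in increasing order of index. Call $A$ *self-consistent* if

$$A=\{i:U_i\le v(\theta_A,Z_i)\}.$$

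We claim that at most one set is self-consistent. Suppose that $A\ne A'$ both are, with fits $\theta$ and $\theta'$. For $i\in A\setminus A'$ we have $v(\theta',Z_i)<U_i\le v(\theta,Z_i)$, so $u(\theta',Z_i)>u(\theta,Z_i)$. The reverse inequality holds for $i\in A'\setminus A$.

In case (i), put $\bar\theta=\theta'$ and $\bar\theta'=\theta$. In case (ii), put $\bar\theta=\theta+s(\theta'-\theta)$ and $\bar\theta'=\theta'+s(\theta-\theta')$, with $s>0$ small. In either case,

$$\ell(\bar\theta,Z_i)<\ell(\theta,Z_i)\ \text{ on }A\setminus A',\qquad\ell(\bar\theta',Z_i)<\ell(\theta',Z_i)\ \text{ on }A'\setminus A.$$

The common part $H=J+\sum_{i\in A\cap A'}\ell(\cdot,Z_i)$ of the two criteria satisfies $H(\bar\theta)+H(\bar\theta')\le H(\theta)+H(\theta')$. So the sum of the two criteria is strictly smaller at $(\bar\theta,\bar\theta')$ than at $(\theta,\theta')$. This contradicts minimality and proves the claim.

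Put $a=Pv$. Each set is self-consistent with probability $E\{(1-a)^j\prod_{i\le n}v(\hat\theta,Z_i)\}$. The claim therefore gives

$$\binom{n+j}{j}E\Big\{(1-a)^j\prod_{i=1}^nv(\hat\theta,Z_i)\Big\}\le1. \tag{12}$$

Since $a\ge1/2$,

$$\sum_{j=0}^n\binom{n+j}j(1-a)^ja^{n+1}=P\{\mathrm{Bin}(2n+1,a)\ge n+1\}\ge\frac12 .$$

Summing (12) over $j=0,\ldots,n$ and using $a\le1$, we obtain

$$E\prod_{i=1}^n\frac{1-\lambda u(\hat\theta,Z_i)}{1-\lambda Pu}\le2(n+1).$$

By Markov's inequality, the logarithm of the product is at most $\Lambda$ with probability at least $1-\delta$. For $|x|\le1/3$ we have $-x-x^2\le\log(1-x)\le-x$. Hence that logarithm is at least $n\lambda(Pu-P_nu)-n\lambda^2P_nu^2$, and the result follows. ∎

**Proof of Theorem 1.** Define

$$u_0=W^{-1}w\,I\{m(x)<y<f_\theta(x)\ \text{ or }\ f_\theta(x)<y<m(x)\},$$

$$u_1=W^{-1}w\,I\{m(x)<y\le f_\theta(x)\ \text{ or }\ f_\theta(x)\le y<m(x)\}.$$

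Both $u_1$ and $-u_0$ satisfy (ii). To see this, take $y>m(x)$, the other case being symmetric. If $u_1$ increases from $\theta$ to $\theta'$, then $f_\theta(x)<y\le f_{\theta'}(x)$. If $-u_0$ increases, then $f_{\theta'}(x)\le y<f_\theta(x)$. Either way, a short step from $\theta$ toward $\theta'$ moves the fitted value toward $y$ without reaching it. By (A.1), this strictly lowers the loss.

By (3) and the existence of a density, $Pu_0=Pu_1=R(\hat f)/W$. Also $P_nu_0=\hat R/W$, $P_nu_1\le\hat R^+/W$, and $u_l^2\le u_l$ for $l=0,1$. Lemma 1, applied to $-u_0$ and to $u_1$, gives the two sides of (6). ∎

**Proof of Theorem 2.** For a symmetric algorithm and a loss with values in $[0,1]$,

$$E(CV-PE)^2\le n^{-1}+6\beta,$$

where $\beta$ is the expected absolute change of the loss at a new point when one of the $n$ training points is deleted (Devroye and Wagner (1979); Bousquet and Elisseeff (2002), Lemma 9). It suffices to bound $\beta$.

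Take a sample of size $n+1$. Let $\theta$ be its fit, let $\theta'$ be the fit without $Z_1$, and put $D_i=f_{\theta'}(X_i)-f_\theta(X_i)$. First-order optimality along the segment joining the two fits gives

$$\sum_{i\ge1}r_iD_i\le J(\theta')-J(\theta),\qquad-\sum_{i\ge2}(r_i-D_i)D_i\le J(\theta)-J(\theta').$$

Adding these and using $D_1=r_1-\tilde r_1$, we find

$$r_1^2+\sum_{i\ge2}D_i^2\le r_1\tilde r_1. \tag{13}$$

In particular, an ordinary residual never has the opposite sign to its leave-one-out residual. The same holds in a sample of size $n$.

Let $B$ be the event that $Y_2$ lies strictly between two predictions at $X_2$: that of the fit without $Z_2$, and that of the fit without both $Z_1$ and $Z_2$. Neither fit involves $Z_2$, so the condition on $c$ gives $\beta\le WP(B)$.

On $B$, the leave-one-out residuals of $Z_2$ in the samples with and without $Z_1$ have opposite signs. Hence $r_2(r_2-D_2)\le0$, and so $|r_2|\le|D_2|$. By (13), at most $n/t$ of the $n$ indices $i\ge2$ satisfy $nD_i^2>t\,r_1\tilde r_1$. Exchangeability then gives

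$$P(B)\le1/t+P(nr_2^2\le t\,r_1\tilde r_1),$$

and (7) follows. ∎

**Proof of Theorem 3.** Let

$$u_\pm(\theta,z)=I(\phi_\theta(x)\ne y)+p_\pm(x)\Big\{\frac{I(\phi_\theta(x)=y)}{p_y(x)}-1\Big\}.$$

The term in braces has conditional mean zero at a new input. So $Pu_\pm=GE$, while $P_nu_\pm=\widehat{GE}_\pm$.

When the decision at $z$ turns from wrong to right, $u_\pm$ changes by $p_\pm(x)/p_y(x)-1$. This is nonnegative for $u_+$ and nonpositive for $u_-$. By (A.3), $\eta u_+$ and $-u_-$ satisfy (i), and both are bounded by one in absolute value. Apply Lemma 1 to each, with $\lambda=\sqrt{\Lambda/n}$. ∎

**Proof of Theorem 4.** An input is $x=(t,b_1,b_2,\ldots)\in[0,1]\times\{0,1\}^{\mathbb N}$. The parameter consists of numbers $a_j$ and $g_j(t)$, for $j\ge1$ and $t\in[0,1]$, of which finitely many are nonzero. They satisfy $a_j\ge0$, $\sum_ja_j=1$ and $|g_j(t)|\le a_j/4$. Put

$$f_\theta(x)=\frac12I(t>\Delta)+\sum_j\Big\{\frac{a_j(2b_j-1)}{32}+b_jg_j(t)\Big\},$$

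$$J(\theta)=\sum_j\frac{(1-2^{-j})a_j}{16}+\frac12\sum_{j,t}|g_j(t)|.$$

The classifier is $I(f_\theta\ge0)$. Problem (1) is convex. Since $|f_\theta|<1$, the hinge loss of $Z_i$ equals $1-S_if_\theta(X_i)$, where $S_i=2Y_i-1$.

Let the coordinates of $X$ be independent, with $t$ uniform and $P(b_j=0)=v_j$. Under the prior, the $v_j$ are independent, with common law proportional to $(1-v)^{-n}d\nu(v)$. Write $X_i=(t_i,b_{i1},b_{i2},\ldots)$. Almost surely the $t_i$ are distinct, and there is a first index $j^*$ such that $b_{ij^*}=1$ for all $i\le n$.

For given $(a_j)$, the unique optimal choice is $g_j(t_i)=S_ib_{ij}a_j/4$, with $g_j=0$ elsewhere. Up to a constant, the criterion then equals

$$\frac1{16}\sum_ja_j\Big\{1-2^{-j}+\sum_{i=1}^n(1-b_{ij})(2+S_i)\Big\}.$$

Each zero among the $b_{ij}$ adds at least one to the expression in braces. So the unique minimizer has $a_{j^*}=1$.

At a new input, the fitted rule therefore predicts 0 exactly when $t\le\Delta$ and $b_{j^*}=0$, almost surely. This gives (9) with $V=v_{j^*}$. Given the sample, the $v_j$ remain independent, and the likelihood of column $j^*$ is $(1-v)^n$. The conditional law of $V$ is thus $\nu$, whatever the sample, which proves independence.

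At a training input, $\hat f(X_i)=I(t_i>\Delta)/2+1/32+S_i/4$. The rule predicts $Y_i$ if $t_i\le\Delta$, and 1 otherwise. Hence the summands of (5) are fixed bounded functions of $(t_i,Y_i)$, with $E(EGE)=\eta(1-\Delta)$ and $Ed_i=\Delta$. The stated means follow.

Finally, let $\nu$ be uniform on $\{0,1-\epsilon\}$. Given the sample, $GE$ takes two equally likely values that are $(1-\epsilon)(1-2\eta)\Delta$ apart. Any estimate is at least half this distance from one of them. So the asserted bound holds on average over the prior, and hence for some input distribution. ∎

**Proof of Theorem 5.** For (a), take

$$u=\eta\,\frac{p_+(x)-p_y(x)}{p_y(x)}\,I(\phi_\theta(x)=y).$$

This lies in $[0,1]$ and satisfies (i). Moreover, $Pu=\eta e$ and $P_nu^2\le P_nu\le e_n$. Lemma 1 gives (10).

For (b), write $\xi=y-m(x)$ and $t=f_\theta(x)-m(x)$, and take

$$u=b^{-2}\min(t^2,b^2)\,I(t\xi>0,\ |\xi|\ge b).$$

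Suppose $u$ increases when $t$ is replaced by $t'$. By symmetry we may assume $\xi\ge b$. Then $t<t'$ and $t<b\le\xi$, so a short step toward $t'$ lowers the loss, and (ii) holds. If all $|f_\theta-m|\le b$, then $t<t'\le\xi$, and (i) holds without convexity of $\Theta$ or $J$.

In both cases, $Pu\ge\eta R(\hat f)/b^2$ and $P_nu^2\le P_nu\le R_n(\hat f)/b^2$. Lemma 1 gives (11). ∎
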